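\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\begin{document}
\title{Divergence of the center manifold expansion of a Korteweg-de Vries equation with large critical lengths $2k\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the nonlinear Korteweg-de Vries equation on $(0,2k\pi)$, with homogeneous Dirichlet conditions at both end-points and a homogeneous Neumann condition at the right one. Chu, Coron and Shang computed the first terms of its center manifold along the neutral mode $1-\cos x$. We ask whether the full expansion converges. We prove that it is of Gevrey order $1/2$ for every $k$. For all sufficiently large $k$, we prove that the expansion and the reduced equation both diverge, we find their exact Gevrey type, and we show that no center manifold is analytic. The proof identifies the limit of the formal reduced dynamics, as $k\to\infty$, with the iteration of the map $w\mapsto w+2\arctan(1/w)$.

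\medskip\noindent\textbf{Key words:} Korteweg-de Vries equation, critical length, center manifold, divergent series, parabolic germ

\smallskip\noindent\textbf{2020 MR Subject Classification:} 35Q53, 37L10, 34M40
\end{abstract}

\section{Introduction}\label{sec1}

The subject of this article is the Korteweg-de Vries (KdV) system
\begin{equation}\label{kdv}
\left\{
\begin{array}{l}
y_t+y_x+yy_x+y_{xxx}=0,\\
y(t,0)=y(t,L)=0,\\
y_x(t,L)=0,\\
y(0,\cdot)=y_0\in L^2(0,L),
\end{array}
\right.
\end{equation}
where $L=2k\pi$ and $k$ is a positive integer.

The equation goes back to the work of Boussinesq \cite{Bou} and of Korteweg and de Vries \cite{KdV} on long water waves. For its well-posedness on an interval, see \cite{BSZ,PVZ}. The linear part of \eqref{kdv} is the operator
\[
A\psi=-\psi'-\psi''',\qquad D(A)=\{\psi\in H^3(0,L):\psi(0)=\psi(L)=\psi'(L)=0\}.
\]
Rosier \cite{Ros} showed that $A$ has eigenvalues on the imaginary axis exactly when $L$ is one of the critical lengths $2\pi\sqrt{(j^2+jl+l^2)/3}$, $j,l\in\mathbb N^*$. The real and imaginary parts of the corresponding eigenfunctions span a space $M$ of finite dimension. For $L=2k\pi$, the kernel of $A$ is spanned by the unit vector
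\[
\varphi(x)=\sqrt{\frac{2}{3L}}\,(1-\cos x).
\]
One has $M=\R\varphi$ when $j=l=k$ is the only solution of $j^2+jl+l^2=3k^2$ in positive integers, for example when $k$ is a power of $2$.

Chu, Coron and Shang \cite{CCS} constructed a center manifold of class $C^3$ for $L=2\pi$, and the published version of their paper covers the lengths $2k\pi$ with $M=\R\varphi$. For $L=2\pi$ they found that, on this manifold,
\begin{equation}\label{first}
y=p\varphi+p^2a_2+O(p^3),\qquad \frac{dp}{dt}=-\frac{p^3}{18}+O(p^4),
\end{equation}
with an explicit function $a_2$, and they deduced that the origin is asymptotically stable. Tang, Chu, Shang and Coron \cite{TCSC} treated a two-dimensional center manifold. Nguyen \cite{Ngu} obtained decay rates for a class of critical lengths from expansions of finite order. Niu and Xiang \cite{NX} studied the spectrum of $A$ and $C^1$ invariant manifolds for lengths close to a critical one. Expansions of finite order have also been used for the controllability problem at the lengths $2k\pi$; see \cite{CC} and the recent preprint \cite{Obs}, whose conclusions conflict and are not used here.

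The computation leading to \eqref{first} can be continued indefinitely. For every $k$, there is a unique pair of formal series
\begin{equation}\label{series}
Y(p)=p\varphi+\sum_{n\ge2}a_np^n,\qquad \mathcal F(p)=\sum_{n\ge2}c_np^n,
\end{equation}
with $a_n\in D(A)$, $a_n\perp\varphi$ and $c_n\in\R$, such that
\begin{equation}\label{inv}
\mathcal F\,\partial_pY=AY-YY_x
\end{equation}
(Lemma~\ref{unique} and Proposition~\ref{exist}). One always has $c_2=0$ and $c_3=-1/18$. When $M=\R\varphi$, these are the Taylor series of every center manifold and of its reduced equation, up to the order of smoothness of the manifold. Since \eqref{kdv} is quadratic, it is natural to ask whether they converge. Convergence would single out a canonical center manifold, independent of the cut-off used in \cite{CCS}.

In finite dimension, it is classical that center manifolds of analytic systems need not be analytic \cite{Carr,Sij}. For planar saddle-nodes, convergence is equivalent to the vanishing of certain Stokes constants \cite{MR}. Divergence is thus generic, but to establish it for a given equation one has to show that such a transcendental quantity is not zero. To our knowledge, neither the growth of the coefficients in \eqref{series} nor the analyticity of the center manifold of \eqref{kdv} has been studied. (The Gevrey property proved in \cite{CCST} concerns the time regularity of the linear semigroup.)

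For a formal series $U=\sum U_np^n$ with coefficients in a Banach space, we call
\[
\kappa(U):=\limsup_{n\to\infty}\left(\frac{\|U_n\|}{\Gamma(n/2)}\right)^{1/n}
\]
the \emph{type} of $U$. The series is of Gevrey order $1/2$ when $\kappa(U)<\infty$. If $\kappa(U)>0$, it diverges for every $p\ne0$ and is of no smaller Gevrey order. For $Y$ we use the norm of $L^2(0,L)$. Let $\mu_k$ be the distance from $0$ to the rest of the spectrum of $A$. Our main result is the following.

\begin{theorem}\label{main}
Let $L=2k\pi$. There exists an integer $k_0$ such that the following holds.
\begin{itemize}
\item[(i)] For every $k\ge1$, either $\kappa(Y)=0$ or $\kappa(Y)=1/(3\sqrt{|\lambda|})$ for a nonzero eigenvalue $\lambda$ of $A$. Moreover $\kappa(\mathcal F)\le\kappa(Y)\le1/(3\sqrt{\mu_k})$.
\item[(ii)] For every $k\ge k_0$, both series in \eqref{series} diverge, and
\[
\kappa(\mathcal F)=\kappa(Y)=\frac1{3\sqrt{\mu_k}}.
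\]
This number is equivalent to $\sqrt{k/6}$ as $k\to\infty$.
\item[(iii)] For every $k\ge k_0$, whatever the dimension of $M$, system \eqref{kdv} has no real analytic local center manifold at the origin.
\end{itemize}
\end{theorem}

\begin{remark}
Our proof does not give the value of $k_0$. In particular, for $L=2\pi$ we obtain only (i), and the divergence remains open.
\end{remark}

The proof of (ii) rests on the fact that the formal reduced dynamics can be written in closed form in the limit $k\to\infty$.

\begin{theorem}\label{limit}
Let $L=2k\pi$, $a_1=\varphi$ and $c_1=0$. For every $n\ge1$, the limits
\[
F_n^\infty=\lim_{k\to\infty}9\Big(\frac6L\Big)^{(n-3)/2}c_n,\qquad
b_n^\infty=\lim_{k\to\infty}\frac L2\Big(\frac6L\Big)^{n/2}a_n''(L)
\]
exist. Set $F^\infty=\sum F_n^\infty s^n$, $b^\infty=\sum b_n^\infty s^n$ and $\delta=F^\infty\partial_s$. There is a formal Laurent series $w=2/s+O(1)$ such that
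\begin{equation}\label{map}
\delta w=b^\infty,\qquad e^{\delta}w=w+2\arctan\frac1w .
\end{equation}
\end{theorem}

In the original variables, $w$ is a primitive in time of $\frac13y_{xx}(t,L)$. Equation \eqref{map} says that, in the limit and to all orders in the amplitude,
\[
w(t+3L/2)=f(w(t)),\qquad f(w):=w+2\arctan(1/w).
\]
The delay has a simple interpretation. The constant part of $1-\cos x$ travels to the right with speed $1$ and the oscillating part returns with speed $2$, so a round trip takes the time $3L/2$.

The map $f$ has a parabolic fixed point at infinity. That such maps are rarely time-one maps of analytic vector fields was found by Baker \cite{Baker} and Szekeres \cite{Sze}, and the obstructions were described by \'Ecalle \cite{Eca} and Voronin \cite{Vor}. We show that the first obstruction does not vanish for $f$, by counting sign changes as in the Sturm--Hurwitz theorem \cite{Hur}. We then carry this information back to \eqref{kdv} by Gevrey estimates which are uniform in $k$. The reduction of waves between reflecting ends to a difference equation is a familiar idea for hyperbolic problems \cite{SMR}.

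The article is organized as follows. Section~\ref{sec2} recalls the invariance equation and the calculus of Gevrey series. In Section~\ref{sec3}, we construct the series \eqref{series} and prove Theorem~\ref{main}\,(i). In Section~\ref{sec4}, we prove Theorem~\ref{limit} and study the map $f$. Section~\ref{sec5} completes the proof of Theorem~\ref{main}.

\section{Preliminary}\label{sec2}

We write $(\cdot,\cdot)$ for the scalar product of $L^2(0,L)$. The operator $A$ has compact resolvent. Its adjoint is $A^*\psi=\psi'+\psi'''$, with the conditions $\psi(0)=\psi(L)=\psi'(0)=0$. If $A\psi=\lambda\psi$, an integration by parts gives
\begin{equation}\label{diss}
2\Re\lambda\,\|\psi\|_{L^2}^2=-|\psi'(0)|^2 .
\end{equation}
Hence $M\subset D(A)\cap D(A^*)$, and $A^*=-A$ on $M$.

\begin{definition}
A \emph{local center manifold} is the graph of a $C^1$ map $g$ from a neighborhood of $0$ in $M$ to $M^\perp\subset L^2(0,L)$, with $g(0)=0$ and $g'(0)=0$, such that every mild solution of \eqref{kdv} starting on the graph remains on it for a positive time. It is real analytic if $g$ is.
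\end{definition}

Mild solutions satisfy $\frac d{dt}(y,\psi)=(y,A^*\psi)+\frac12\int_0^Ly^2\psi'\,dx$ for all $\psi\in D(A^*)$. Set $\mathcal Y(\xi)=\xi+g(\xi)$. On a center manifold, the component $\xi\in M$ therefore follows the vector field $\mathcal X$ defined by
\begin{equation}\label{field}
(\mathcal X(\xi),\psi)=(A\xi,\psi)+\frac12\int_0^L\mathcal Y(\xi)^2\psi'\,dx,\qquad\forall\psi\in M,
\end{equation}
and
\begin{equation}\label{invM}
(\mathcal Y'(\xi)\mathcal X(\xi),\psi)=(\mathcal Y(\xi),A^*\psi)+\frac12\int_0^L\mathcal Y(\xi)^2\psi'\,dx,\qquad\forall\psi\in D(A^*).
\end{equation}

\begin{lemma}\label{unique}
Let $Y$ and $\mathcal F$ be as in \eqref{series}, assuming only that $a_n\in L^2(0,L)$ and $a_n\perp\varphi$. If
\begin{equation}\label{weak}
(\mathcal F\partial_pY,\psi)=(Y,A^*\psi)+\frac12\int_0^LY^2\psi'\,dx,\qquad\forall\psi\in D(A^*),
\end{equation}
holds up to the order $n_0$ in $p$, then $a_n$ and $c_n$ are uniquely determined for $n\le n_0$.
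\end{lemma}

\begin{proof}
At the order $n$, \eqref{weak} expresses $c_n(\varphi,\psi)-(a_n,A^*\psi)$ in terms of coefficients of lower index. The choice $\psi=\varphi$ determines $c_n$. Then $a_n$ is determined modulo $\ker A=\R\varphi$.
\end{proof}

By \eqref{invM}, this lemma applies to the Taylor coefficients of any center manifold of class $C^{n_0}$ when $M=\R\varphi$.

The next lemma is standard. We include the proof because we need the exact value of the type.

\begin{lemma}\label{calculus}
Let $\kappa_0\ge0$. The class of formal series of type at most $\kappa_0$ is stable under
\begin{itemize}
\item[(a)] sums, continuous bilinear maps, differentiation, integration and shifts of the index;
\item[(b)] substitution of a series without constant term in a map analytic near $0$;
\item[(c)] composition with a scalar series $p+O(p^2)$ of the class, and inversion of such a series for composition.
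\end{itemize}
\end{lemma}

\begin{proof}
For $\kappa>\kappa_0$ and $J\ge1$, set
\begin{equation}\label{normJ}
\omega_n=\kappa^n\prod_{i=1}^n\Big(\frac{\max(i,J)}2\Big)^{1/2},\qquad |U|_J=\sum_{n\ge0}\frac{\|U_n\|}{\omega_n}.
\end{equation}
Since $\omega_i\omega_j\le\omega_{i+j}$, this norm is submultiplicative. By Stirling's formula, $|U|_J$ is finite if $\kappa(U)<\kappa$, and $\kappa(U)\le\kappa$ if $|U|_J$ is finite. If $\kappa(U)<\kappa$ and $U_0=0$, then $|U|_J\to0$ as $J\to\infty$. This proves (b) and the statement on bilinear maps. The rest of (a) is clear.

Let $S=p(1+U)$ with $U_0=0$, let $0<\varepsilon<1$, and choose $J$ with $|U|_J\le\varepsilon$. The coefficient of $p^n$ in $S^j$ is at most $(1+\varepsilon)^j\omega_{n-j}$ in modulus. So the coefficient of $p^n$ in $W\circ S$ has norm at most $|W|_J(1+\varepsilon)^n\omega_n$. By Lagrange's formula, the $n$th coefficient of the inverse of $S$ is $1/n$ times the coefficient of $p^{n-1}$ in $(1+U)^{-n}$, so it is at most $(1-\varepsilon)^{-n}\omega_{n-1}$ in modulus. Letting $\varepsilon\to0$ and $\kappa\to\kappa_0$ gives (c).
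\end{proof}

\section{Existence and Gevrey regularity of the formal center manifold}\label{sec3}

In this section, $C$ denotes constants independent of $k$ and $n$, and $\|\cdot\|$ is the supremum norm on $[0,L]$ or the associated operator norm. We write $[U]_n$ for the $n$th coefficient of a series $U$.

\subsection{Construction of the series}

Set
\begin{equation}\label{scaling}
s=\sqrt{\frac L6}\,p,\qquad Y=\frac2L\,u(s),\qquad \mathcal F=\frac2{3L}\sqrt{\frac6L}\,F(s),\qquad K(x)=1-\cos x .
\end{equation}
Then $u=sK+\sum_{n\ge2}u_ns^n$, $F=\sum_{n\ge2}F_ns^n$, and \eqref{inv} becomes
\begin{equation}\label{scaled}
u_x+u_{xxx}=-\frac2{3L}F\,\partial_su-\frac1L(u^2)_x .
\end{equation}
On $C([0,L])$, define
\begin{gather*}
(Vh)(x)=\frac2{3L}\int_x^LK(x-x')h(x')\,dx',\qquad (Qh)(x)=\frac1L\int_x^L\sin(x-x')h(x')\,dx',\\
\ell(h)=(Vh)(0)=\frac2{3L}\int_0^LKh\,dx,\qquad \Pi h=h-\ell(h)K .
\end{gather*}
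Then $\ell(K)=1$ and $\ell\circ\Pi=0$. The point of the scaling is that the bounds
\begin{equation}\label{bounds}
\|V^j\|\le\frac{(4/3)^j}{j!},\qquad\|Q\|\le1,\qquad\|\ell\|\le1,\qquad\|\Pi\|\le3
\end{equation}
do not depend on $k$.

\begin{proposition}\label{exist}
Let $u_1=K$, $F_1=0$ and, for $n\ge2$,
\begin{equation}\label{rec}
F_n=-\big(Q[u^2]_n\big)(0),\qquad u_n=\Pi\big(V[F\partial_su]_n+Q[u^2]_n\big).
\end{equation}
Through \eqref{scaling}, this defines a solution of \eqref{inv} of the form \eqref{series}. Moreover $F_2=0$ and $F_3=-1/2$, that is, $c_2=0$ and $c_3=-1/18$.
\end{proposition}

\begin{proof}
The formula for $F_n$ involves only $u_1,\dots,u_{n-1}$, and the formula for $u_n$ involves in addition $F_2,\dots,F_n$. So \eqref{rec} is a recursion, and it produces smooth functions. It gives $\ell(u)=s$ and
\begin{equation}\label{integral}
u=bK+V(F\partial_su)+Q(u^2)
\end{equation}
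for a scalar series $b=s+O(s^2)$. Since $(Vh)'+(Vh)'''=-2h/(3L)$ and $Qh+(Qh)''=-h/L$, we get \eqref{scaled}. From \eqref{integral} we also get $u=u_x=0$ and $u_{xx}=b$ at $x=L$. At $x=0$ we find $u=F\partial_s\ell(u)-F=0$.

Next, $F_2=L^{-1}\int_0^LK^2K'\,dx=0$. Hence $u_2'+u_2'''=-2KK'/L$ and $u_2'(0)=L^{-1}\int_0^LK^2\cos x\,dx=-1$. It follows that
\[
F_3=\frac2L\int_0^LKK'u_2\,dx=-\int_0^Lu_2(u_2'+u_2''')\,dx=-\frac12u_2'(0)^2=-\frac12.\qedhere
\]
\end{proof}

\subsection{The Borel transform}

For $U=\sum_{n\ge1}U_ns^n$, set $\widehat U(\eta)=\sum_{n\ge1}U_n\eta^n/\Gamma(n/2)$. This transform turns $\frac12s^3\partial_s$ into multiplication by $\eta^2$. Let
\[
v=u-sK,\qquad h=F\cdot VK+V\big((F+\tfrac12s^3)\partial_sv\big)+Q(u^2).
\]
Then the second equation in \eqref{rec} reads
\begin{equation}\label{borel}
(I-\zeta\Pi V)\widehat v=\Pi\widehat h,\qquad\zeta=-\eta^2 .
\end{equation}
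By \eqref{bounds}, $W(\zeta):=(I-\zeta V)^{-1}$ is entire and $\|W(\zeta)\|\le e^{4|\zeta|/3}$. Define
\[
d(\zeta)=\ell(W(\zeta)K).
\]
Equation \eqref{borel} means that $\ell(\widehat v)=0$ and that $\widehat v-W\widehat h$ is a scalar multiple of $WK$. Thus, wherever the series converge and $d\neq0$,
\begin{equation}\label{res}
\widehat v=R(\zeta)\widehat h,\qquad R(\zeta)\widehat h:=W\widehat h-\frac{\ell(W\widehat h)}{d}\,WK .
\end{equation}

\begin{lemma}\label{zeros}
One has $d(0)=1$. The zeros of $d$ are the numbers $3L\lambda/2$, where $\lambda$ is a nonzero eigenvalue of $A$.
\end{lemma}

\begin{proof}
We have $d(0)=\ell(K)=1$. Let $\zeta=3L\lambda/2$ and $e=W(\zeta)K$. From $e=K+\zeta Ve$ we get
\begin{equation}\label{eig}
\lambda e+e'+e'''=0,\qquad e(L)=e'(L)=0,\qquad e''(L)=1,
\end{equation}
and $e(0)=\zeta d(\zeta)$. Finally, $\lambda$ is an eigenvalue if and only if $e(0)=0$.
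\end{proof}

We now estimate the nonlinear terms. Set
\[
N_n=\frac{\|u_n\|+|F_n|}{\Gamma(n/2)},\qquad
H_n=\frac1{\sqrt n}\sum_{(i,j)\in I_n}i^22^{-i}N_iN_j,
\]
where $I_n=\{(i,j):1\le i\le j\le n-1,\ i+j\in\{n,n+1\}\}$, and let $H_n=0$ for $n\le1$.

\begin{lemma}\label{bilinear}
For every $n\ge2$,
\[
|F_n|+\|h_n\|+\|[v^2]_{n+1}\|\le C\,\Gamma(n/2)\,H_n .
\]
\end{lemma}

\begin{proof}
For $\frac12\le a\le a'$, Stirling's formula and the inequality $(1+a/a')^{a'}\ge2^a$ give
\[
\frac{\Gamma(a)\Gamma(a')}{\Gamma(a+a')}\le C\Big(\frac a{a+a'}\Big)^a2^{-a}.
\]
Since $a/(a+a')\le1/2$, it follows that, for $\sigma\in\{\frac12,1,2\}$ and $2\sigma\le i\le j$,
\begin{equation}\label{beta}
\frac{\Gamma(i/2)\Gamma(j/2)}{\Gamma((i+j)/2)}\le C\Big(\frac i{i+j}\Big)^\sigma2^{-i}.
\end{equation}
The case $\sigma=1/2$ gives the bound for $[u^2]_n$, and hence for $F_n$. In the remaining terms the indices add up to $n+1$, and we use $\Gamma((n+1)/2)\le\sqrt n\,\Gamma(n/2)$. In $[v^2]_{n+1}$ both indices are at least $2$, so we can take $\sigma=1$. Lastly,
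\[
[(F+\tfrac12s^3)\partial_sv]_n=\sum_{i+j=n+1,\ i\ge4,\ j\ge2}jF_iu_j .
\]
When $j\le i$, we use \eqref{beta} with $\sigma=1$ and the roles of $i$ and $j$ exchanged. When $i<j$, we use $j\le n$ and $\sigma=2$. In both cases, the resulting factor is at most $Cn^{-1/2}\min(i,j)^22^{-\min(i,j)}$.
\end{proof}

\subsection{Gevrey estimates}

Let $r_k$ be the radius of convergence of $\sum N_n\eta^n$. The series $\widehat v$ and, by Lemma~\ref{bilinear}, $\widehat h$ converge for $|\eta|<r_k$.

\begin{lemma}\label{start}
There is $r_*\in(0,1)$, independent of $k$, such that $\sum N_nr_*^n\le C$.
\end{lemma}

\begin{proof}
Let $r\le1/3$ and $S_J=\sum_{n=2}^JN_nr^n$. Since $r^2\|\Pi V\|\le1/2$, equation \eqref{borel} and Lemma~\ref{bilinear} give $S_J\le C\sum_{n\le J}H_nr^n$. We have $N_1=2/\sqrt\pi$. Separating the pairs with $i=j=1$, with $i=1<j$ and with $i\ge2$, we obtain
\[
S_J\le C_1\big(r^2+rS_{J-1}+r^{-1}S_{J-1}^2\big)
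\]
with an absolute constant $C_1$. If $r(2C_1+4C_1^2)\le1$, induction gives $S_J\le2C_1r^2$ for all $J$.
\end{proof}

The next lemma is used both to increase the radius and to obtain bounds which are uniform in $k$.

\begin{lemma}\label{extend}
Let $0<r'\le r$ and $B>0$. Assume that $\sum N_nr'^n<\infty$ and that
\begin{equation}\label{conv}
N_n\le P_n+\sum_{j\in\mathbb Z}\rho_jH_{n-j},\qquad\forall n\ge1,
\end{equation}
where $P_n\ge0$, $\rho_j\ge0$ and
\[
\sum_nP_nr^n\le B,\qquad\sum_j\rho_j\max(r^j,r'^j)\le B,\qquad\sum_nN_n(2r/3)^n\le B.
\]
Then there are $B'$ and $J$, depending only on $B$ and $r$, such that
\[
\sum_{n\ge1}N_nr^n\le2B+2B'\sum_{n\le J}N_nr^n .
\]
\end{lemma}

\begin{proof}
Fix $n_0$. Let $\omega_n=r^n$ for $n\le n_0$ and $\omega_n=r^{n_0}r'^{\,n-n_0}$ for $n>n_0$. Then $S:=\sum N_n\omega_n$ is finite. Since $r'\le\omega_{n+1}/\omega_n\le r$, we have $\omega_n\le\max(r^j,r'^j)\,\omega_{n-j}$. Hence \eqref{conv} gives $S\le B+B\sum H_n\omega_n$.

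For $(i,j)\in I_n$ we have $n>j$ and $\omega_n\le r^{n-j}\omega_j$, with $n-j\in\{i,i-1\}$. Moreover $i^2(3/4)^i\le7$. Therefore
\[
S\le B+B'\sum_{j\ge1}j^{-1/2}N_j\omega_j,\qquad B':=7(1+1/r)B^2 .
\]
Choose $J\ge4B'^2$. The terms with $j>J$ contribute at most $S/2$, so $S\le2B+2B'\sum_{j\le J}N_jr^j$. It remains to let $n_0\to\infty$.
\end{proof}

Suppose that $r'<r_k$ and that $d(-\eta^2)\ne0$ for $r'\le|\eta|\le r$. Let $R(-\eta^2)=\sum_{j\in\mathbb Z}R_j\eta^j$ be the Laurent expansion near this annulus. We compare coefficients in \eqref{res} on the circle $|\eta|=r'$ and use Lemma~\ref{bilinear}. This shows that \eqref{conv} holds with
\begin{equation}\label{choice}
P_1=N_1,\quad P_n=0\ \ (n\ge2),\qquad\rho_0=C(1+\|R_0\|),\quad\rho_j=C\|R_j\|\ \ (j\ne0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}\,(i)]
The operators $V$ and $Q$ are bounded from $L^1(0,L)$ to $C([0,L])$. By \eqref{rec} and Lemma~\ref{calculus}\,(a), $u$ thus has the same type in $L^2(0,L)$ and in $C([0,L])$, and $\kappa(F)\le\kappa(u)$. Hence
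\begin{equation}\label{typeradius}
\kappa(\mathcal F)=\sqrt{L/6}\;\kappa(F)\le\kappa(Y)=\frac{\sqrt{L/6}}{r_k}.
\end{equation}
By Lemma~\ref{start}, $r_k>0$. Suppose that $r_k$ is finite and that $d$ has no zero of modulus $r_k^2$. Then Lemma~\ref{extend} applies with \eqref{choice} and with $r'<r_k<r$ close to $r_k$. It gives $\sum N_nr^n<\infty$, a contradiction. By Lemma~\ref{zeros}, either $r_k=\infty$ or $r_k^2=3L|\lambda|/2$ for a nonzero eigenvalue $\lambda$. With \eqref{typeradius}, this proves (i).
\end{proof}

\section{Dynamic on the formal center manifold for large lengths}\label{sec4}

\subsection{The limit system}

For polynomials $m$ (real) and $z$ (complex) in a variable $X\in[0,1]$, set
\[
\langle m,z\rangle(x)=m(x/L)-\Re\big(z(x/L)e^{-ix}\big),\qquad(\mathcal Im)(X)=\int_X^1m(X')\,dX' .
\]
Thus $K=\langle1,1\rangle$. If $\|\langle m,z\rangle\|\to0$ as $k\to\infty$, then $m=z=0$. For a polynomial $q$ and an integer $j\ne0$, an integration by parts gives $L^{-1}\int_x^Lq(x'/L)e^{ijx'}dx'=O(1/L)$, uniformly in $x$. Keeping the terms which do not oscillate in $x'$, we find, in the supremum norm,
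\begin{equation}\label{average}
\begin{aligned}
V\langle m,z\rangle&=\big\langle\tfrac23\mathcal Im,\,-\tfrac13\mathcal Iz\big\rangle+O(1/L),\\
Q\big(\langle m,z\rangle\langle\tilde m,\tilde z\rangle\big)&=\big\langle0,\,\tfrac i2\mathcal I(m\tilde z+\tilde mz)\big\rangle+O(1/L).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{limit}]
By \eqref{scaling}, the quantities whose limits are taken in the theorem are $F_n$ and $b_n=u_n''(L)$. Using \eqref{bounds}, \eqref{rec} and \eqref{average}, we see by induction on $n$ that
\begin{equation}\label{coeff}
u_n=\langle m_n,z_n\rangle+O(1/L),\qquad F_n=F_n^\infty+O(1/L),\qquad b_n=b_n^\infty+O(1/L),
\end{equation}
with polynomials $m_n$, $z_n$ and numbers $F^\infty_n$, $b^\infty_n$ independent of $k$. In the rest of this proof we write $b$ for $b^\infty$. Let $m=\sum m_ns^n$ and $z=\sum z_ns^n$. Passing to the limit in \eqref{integral} gives
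\[
m=b+\tfrac23\mathcal I(\delta m),\qquad z=b-\tfrac13\mathcal I(\delta z)+i\mathcal I(mz).
\]
Together with the condition $u=0$ at $x=0$, this yields
\begin{equation}\label{transport}
\left\{
\begin{array}{l}
m_X=-\frac23\delta m,\qquad z_X=\frac13\delta z-imz,\\[2pt]
m(1)=z(1)=b,\qquad m(0)=\Re z(0),
\end{array}
\right.
\end{equation}
where the arguments are values of $X$.

The derivation $\delta$ raises the order in $s$ by at least $2$. So $T^\sigma:=e^{\sigma\delta}$ is a group of automorphisms of the algebra of formal Laurent series, and each coefficient of $T^\sigma U$ is a polynomial in $\sigma$. The first equation in \eqref{transport} gives $m=T^{2(1-X)/3}b$. By the second one, $z^\sharp:=T^{(1-X)/3}z$ satisfies $z^\sharp_X=-i(T^{1-X}b)z^\sharp$. Hence
\[
T^{1/3}z(0)=be^{i\theta},\qquad\theta:=\int_0^1T^\sigma b\,d\sigma=s+O(s^2).
\]
Applying $T^{1/3}$ to the condition at $X=0$, we obtain
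\begin{equation}\label{Tb}
T^1b=b\cos\theta .
\end{equation}
Therefore $\delta\theta=T^1b-b=-2b\sin^2(\theta/2)$. The series $w:=\cot(\theta/2)=2/s+O(1)$ thus satisfies $\delta w=b$, and
\[
T^1w-w=\int_0^1T^\sigma\delta w\,d\sigma=\theta=2\arctan(1/w).\qedhere
\]
\end{proof}

\subsection{The first nonzero eigenvalues}

\begin{lemma}\label{firsteig}
For large $k$, the function $d$ has exactly two zeros $\zeta_1$, $\bar\zeta_1$ in $|\zeta|\le7\pi/2$. They are simple, and $\zeta_1\to2\pi i$ as $k\to\infty$. Moreover $\Re\zeta_1<0$, and the eigenfunction $e=W(\zeta_1)K$ satisfies $\int_0^LKK'e\,dx\ne0$.
\end{lemma}

\begin{proof}
We have $d(\zeta)=\sum_{j\ge0}\zeta^j(V^{j+1}K)(0)$. By \eqref{bounds} and \eqref{average},
\begin{equation}\label{dlimit}
d(\zeta)\longrightarrow\frac{e^{2\zeta/3}-e^{-\zeta/3}}{\zeta}\quad\text{as }k\to\infty,
\end{equation}
locally uniformly. The zeros of the limit are the points of $2\pi i\mathbb Z\setminus\{0\}$, and they are simple. Since $d$ has real coefficients, this gives the first two assertions.

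Let $\lambda=2\zeta_1/(3L)$, so that $\lambda L\to4\pi i/3$. By \eqref{eig}, $e(x)=\sum_\nu e^{\nu(x-L)}/(3\nu^2+1)$, where $\nu$ runs over the roots of $\nu^3+\nu+\lambda=0$. These are
\[
\nu_0=-\lambda+O(\lambda^3),\qquad\nu_\pm=\pm i+\tfrac12\lambda\pm\tfrac{3i}8\lambda^2+O(\lambda^3),
\]
and $\nu_\pm/(3\nu_\pm^2+1)=\mp\frac i2+\frac\lambda2+O(\lambda^2)$. Since $e^{iL}=1$, we get
\[
e'(0)=-\lambda e^{\lambda L}+\big(\lambda-\tfrac38\lambda^2L\big)e^{-\lambda L/2}+O(\lambda^2),\qquad e''(0)=e^{-\lambda L/2}+O(\lambda).
\]
Both $e^{\lambda L}$ and $e^{-\lambda L/2}$ tend to $e^{-2\pi i/3}$. Hence $|e'(0)/\lambda|\to\pi/2$, and $\Delta:=1-e''(0)$ satisfies $|\Delta|\to\sqrt3$. In particular $\Re\lambda<0$, by \eqref{diss}.

For $j\in\mathbb Z$, we multiply \eqref{eig} by $e^{ijx}$ and integrate by parts:
\[
\big(\lambda+i(j^3-j)\big)\int_0^Le(x)e^{ijx}dx=-\Delta-ij\,e'(0).
\]
As $KK'=\sin x-\frac12\sin2x$, it follows that
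\[
\int_0^LKK'e\,dx=-\frac{e'(0)}\lambda-\frac{3\Delta-\lambda e'(0)}{\lambda^2+36}.
\]
The moduli of the two terms tend to $\pi/2$ and $\sqrt3/12$, so the sum is not zero for large $k$.
\end{proof}

\subsection{The limit map}

The aim of this subsection is the following lower bound.

\begin{proposition}\label{limdiv}
One has $\max\big(\kappa(F^\infty),\kappa(b^\infty)\big)\ge(2\pi)^{-1/2}$.
\end{proposition}

The map $f$ is holomorphic on $\C\setminus[-i,i]$, where
\begin{equation}\label{f}
f(w)=w+\int_{-1}^1\frac{dt}{w-it},\qquad f'(w)=\frac{w^2-1}{w^2+1}.
\end{equation}
It is odd. In the variable $Z=w^2/4$, it induces a holomorphic germ at infinity,
\[
G(Z)=Z+1+\frac1{6Z}+O(Z^{-2}).
\]
We use the following theorem of \'Ecalle \cite{Eca}; see \cite{DS} and \cite[Chapter 7]{MS} for proofs.

\begin{theorem}\label{ecalle}
Let $G(Z)=Z+1+a/Z+O(Z^{-2})$ be holomorphic for large $|Z|$. There is a unique formal series $\Theta=\sum_{n\ge1}t_nZ^{-n}$ such that $\Phi=Z-a\log Z+\Theta$ solves Abel's equation $\Phi\circ G=\Phi+1$. The series
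\[
\mathcal B\Theta(\zeta)=\sum_{n\ge1}\frac{t_n\zeta^{n-1}}{(n-1)!}
\]
converges for $|\zeta|<2\pi$. It extends holomorphically to the half-planes $\pm\Re\zeta>0$, with at most exponential growth in their closed subsectors. The integrals $\int e^{-Z\zeta}\mathcal B\Theta(\zeta)\,d\zeta$ along the rays of these half-planes define holomorphic functions $\Theta_\pm$ for large $Z$ with $|\arg(\pm Z)|<3\pi/4$. They are asymptotic to $\Theta$, and $Z-a\log Z+\Theta_\pm$ solve Abel's equation.
\end{theorem}

We shall show that, for our germ, the radius $2\pi$ is exact. This requires a global branch of $f^{-1}$. Let $\Lambda=\{\Re w>0,\ \Im w>0\}$ and $c=f(1)=1+\pi/2$.

\begin{lemma}\label{branch}
There is a continuous map $\gamma$ of the closed upper half-plane into itself, holomorphic in the interior and near $(-c,c)$, such that $f\circ\gamma=\mathrm{id}$ and the following holds.
\begin{itemize}
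\item[(a)] If $\Im w>0$ and $\Im f(w)>0$, then $\gamma(f(w))=w$. Moreover $\gamma$ is an increasing bijection from $[c,\infty)$ to $[1,\infty)$.
\item[(b)] One has $\gamma(\Lambda)\subset\Lambda$. For $w\in\overline\Lambda$, $0\le\Re\gamma(w)\le\Re w$ and $\Im\gamma(w)\ge\Im w$, and the iterates satisfy $\Im\gamma^n(w)\to\infty$.
\item[(c)] If $0<x<c$ and $n\ge1$, then $\gamma^n(x)\in\Lambda$ and $\Re\gamma^n(x)<1$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $w=x+iy$ with $y>0$. Then
\begin{equation}\label{Imf}
\Im f(w)=y-\operatorname{artanh}\frac{2y}{1+x^2+y^2}.
\end{equation}
So $\Im f>0$ exactly on $\Omega=\{y>0,\ x^2>q(y)\}$, where
\[
q(y)=2y\coth y-1-y^2=1-y^2+\sum_{j\ge1}\frac{4y^2}{y^2+\pi^2j^2}.
\]
The derivative of $q$ with respect to $y^2$ is at most $-1/3$. Thus $q$ decreases from $1$ to $-\infty$, and $q(1)=2\coth1-2>0$. The boundary of $\Omega$ therefore consists of the two real half-lines $|x|\ge1$ and of an arc from $-1$ to $1$. Apart from its ends, the arc lies in $\{|x|<1,\ y>0\}$, and it passes above $i$.

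The function $f$ is real on $\partial\Omega$ and $f(w)\sim w$ at infinity. So it is a proper map of degree one from $\Omega$ to the upper half-plane, and it is a homeomorphism between the closures. It sends $[1,\infty)$ onto $[c,\infty)$ and the arc onto $[-c,c]$. Let $\gamma$ be its inverse. Since $f'$ vanishes only at $\pm1$, $\gamma$ is holomorphic near $(-c,c)$. This proves (a).

By \eqref{f}, $\Re(f(w)-w)$ has the sign of $\Re w$. With \eqref{Imf}, this gives the inclusion and the inequalities in (b). If $\Im\gamma^n(w)$ were bounded, $\gamma^n(w)$ would converge, by monotonicity, to a fixed point of $f$ in $\overline\Omega$, and there is none. Finally, for $0<x<c$ the point $\gamma(x)$ lies on the arc and in $\Lambda$, so (c) follows from (b).
\end{proof}

The function $f'$ maps $\Lambda$ into the upper half-plane. On $\Lambda$, set
\[
\beta(w)=\arg f'(w)=\arg(w^2-1)-\arg(w^2+1)\in(0,\pi),
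\]
all arguments being taken in $(0,\pi)$.

\begin{lemma}\label{sign}
Let $1<x<c$ and $\beta_n(x)=\beta(\gamma^n(x))$. If $\sum_{n\ge1}\beta_n(x)=\pi/2$, then $\beta_n'(x)>0$ for every $n\ge1$.
\end{lemma}

\begin{proof}
Let $w_n=\gamma^n(x)$, $S_0=0$ and $S_n=\beta_1+\dots+\beta_n$, so that $0\le S_n<\pi/2$. The derivatives with respect to $x$ satisfy $w_n'=w_{n-1}'/f'(w_n)$. Hence $w_n'$ has argument $-S_n$, and
\[
\beta_n'=\Im\Big(\frac{f''(w_n)}{f'(w_n)^2}\,w_{n-1}'\Big)=\Im\Big(\frac{4w_n}{(w_n^2-1)^2}\,w_{n-1}'\Big).
\]
The function $\chi(w)=2\pi+\arg w-2\arg(w^2-1)$ is a continuous argument of $w/(w^2-1)^2$ on $\Lambda$. It suffices to prove that $0<\chi(w_n)-S_{n-1}<\pi$.

On the half-strip $\{w\in\Lambda:\Re w<1\}$, which contains $w_n$, we have
\[
\Im\frac{(w^2-1)^2}w=\Im w\,\big(4(\Re w)^2-2-|w|^2-|w|^{-2}\big)<0 .
\]
So $\sin\chi>0$ there. Since $\chi\to\pi/2$ at infinity in the half-strip, we get $\chi(w_n)<\pi$, which gives the upper bound. On the other hand, $\arg(w^2-1)<\pi$ and $\arg(w^2+1)<2\arg w$ on $\Lambda$, so
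\[
\chi+\beta=2\pi+\arg w-\arg(w^2-1)-\arg(w^2+1)>\pi-\arg w>\frac\pi2 .
\]
Therefore $\chi(w_n)-S_{n-1}>\pi/2-S_n>0$.
\end{proof}

\begin{lemma}\label{radius}
For the germ $G$ induced by $f$, the radius of convergence of $\mathcal B\Theta$ equals $2\pi$.
\end{lemma}

\begin{proof}
\emph{Step 1: the transition map.} Let $\Phi_\pm(w)=Z-\frac16\log Z+\Theta_\pm(Z)$, with $Z=w^2/4$ and $\log Z=2\log(w/2)$. These functions are defined for large $w$, in the sectors $|\arg w|<3\pi/8$ and $|\arg w-\pi/2|<3\pi/8$ respectively. They satisfy $\Phi_\pm\circ f=\Phi_\pm+1$, and $\Phi_\pm'(w)\sim w/2$ in closed subsectors. The function $\Phi_+$ is real on the real axis.

The inverse $\Psi$ of $\Phi_+$ is defined for large $\tau$ with $|\arg\tau|<2\pi/3$. There, $\Psi(\tau)\sim2\sqrt\tau$, $\Psi'(\tau)\sim1/\sqrt\tau$ and $\Psi(\tau+1)=f(\Psi(\tau))$. Since $\Psi$ is injective and commutes with conjugation, $\Psi(\tau)\in\Lambda$ when $\Im\tau>0$. By Lemma~\ref{branch}, the formula $\Psi(\tau)=\gamma^n(\Psi(\tau+n))$ extends $\Psi$ continuously to $\Im\tau\ge0$. For $\Im\tau>0$ the extension is holomorphic, with values in $\Lambda$. It maps a half-line $[\tau_0,\infty)$ increasingly onto $[1,\infty)$, and $\Psi(\tau_0+1)=c$.

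For large $\tau$ with $\pi/3<\arg\tau<2\pi/3$, let $E=\Phi_-\circ\Psi$. The function $E(\tau)-\tau$ is $1$-periodic and tends to $0$ as $\Im\tau\to\infty$. Hence
\[
E(\tau)=\tau+\sum_{j\ge1}E_je^{2\pi ij\tau}.
\]
Suppose, for a contradiction, that $\mathcal B\Theta$ is holomorphic near $|\zeta|\le\varrho$ for some $\varrho>2\pi$. For $Z=iy$ with $y$ large, $\Theta_\pm(Z)$ are given by the integrals along $\arg\zeta=-\pi/2\pm\varepsilon$. In their difference, the part of the contour inside the disc can be replaced by an arc of $|\zeta|=\varrho$. So $\Theta_-(iy)-\Theta_+(iy)=O(e^{-y\varrho\cos\varepsilon})$. This difference equals $E(\tau)-\tau$ at a point with $\Im\tau=y+O(1)$. Choosing $\varepsilon$ with $\varrho\cos\varepsilon>2\pi$, we obtain $E_1=0$.

\emph{Step 2: the boundary values of $\arg E'$.} Let $\Sigma=\{w\in\overline\Lambda:\Im w>y_0,\ \Re w<2\Im w\}$, with $y_0$ large. This set lies in the domain of $\Phi_-$ and is open in $\overline\Lambda$. By Lemma~\ref{branch}\,(b), it is invariant under $\gamma$ and every orbit in $\overline\Lambda$ enters it. Consider the half-strip $|\Re\tau-\tau_0|\le2$, $\Im\tau\ge0$. There, $\Psi(\tau)\in\Sigma$ when $\Im\tau$ is large. By compactness, $\Psi(\tau-n)\in\Sigma$ on the whole half-strip for all large $n$.

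We take principal logarithms. For large $\Im\tau$, the functional equations give
\begin{equation}\label{logE}
\log E'(\tau)=\log\Phi_-'(\Psi(\tau-n))+\log\Psi'(\tau+n)-\sum_{j=-n}^{n-1}\log f'(\Psi(\tau+j))
\end{equation}
for every $n\ge0$. For a fixed large $n$, the right-hand side is holomorphic inside the half-strip and its imaginary part is bounded. Thus $\log E'$ extends to a $1$-periodic holomorphic function on $\Im\tau>0$, whose imaginary part $\alpha$ is bounded.

Let $\tau\in(\tau_0,\tau_0+1)$ and $x=\Psi(\tau)\in(1,c)$. For $j\ge0$, the point $\Psi(\tau+j)$ lies in $(1,\infty)$, where $f'>0$. For $j<0$, it equals $\gamma^{|j|}(x)\in\Lambda$. So $\alpha$ extends continuously to $(\tau_0,\tau_0+1)$. Moreover $\Psi'(\tau+n)>0$, and $\arg\Phi_-'(\gamma^n(x))\to\pi/2$ as $n\to\infty$. Hence \eqref{logE} gives
\begin{equation}\label{alpha}
\alpha(\tau)=\frac\pi2-\sum_{n\ge1}\beta_n(x).
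\end{equation}

\emph{Step 3: counting sign changes.} The series $\sum_{n\ge0}\beta\circ\gamma^n$ of positive harmonic functions on $\Lambda$ converges at $\gamma(x)$. By Harnack's theorem it converges locally uniformly, so \eqref{alpha} can be differentiated term by term in $x$. By Lemma~\ref{sign}, the derivative is negative at every zero. Consequently, either $\alpha$ has no zero in $(\tau_0,\tau_0+1)$, or it is positive on some $(\tau_0,\tau_1)$ and negative on $(\tau_1,\tau_0+1)$.

Since $E_1=0$, the expansion of $\log E'$ in powers of $e^{2\pi i\tau}$ has no term of order $0$ or $1$. So $\alpha$ is orthogonal to $1$, $\cos(2\pi\Re\tau)$ and $\sin(2\pi\Re\tau)$ over a period of every horizontal line in $\Im\tau>0$. By dominated convergence, the same holds on the real line. Orthogonality to $1$ excludes the first alternative. In the second one, the function $\sin(\pi(\tau-\tau_0))\sin(\pi(\tau_1-\tau))$ is a combination of these three functions and has the same sign as $\alpha$ on $(\tau_0,\tau_0+1)$. This is a contradiction.
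\end{proof}

\begin{proof}[Proof of Proposition~\ref{limdiv}]
Suppose that $F^\infty$ and $b^\infty$ have type at most $\kappa_0$, with $\kappa_0>0$. By \eqref{map}, $s^2w'=(b^\infty/s)/(F^\infty/s^3)$, and the denominator has constant term $-1/2$. By Lemma~\ref{calculus}, the series $\sigma:=2/w=s+O(s^2)$ has type at most $\kappa_0$. Write $b^\infty=\mathsf b(w)$, where $\mathsf b=2/w+O(w^{-2})$. By Lemma~\ref{calculus}\,(c), $\mathsf b$ has type at most $\kappa_0$ as a series in $\sigma$.

Since $\cos\theta=f'(w)$, equation \eqref{Tb} reads $\mathsf b\circ f=f'\,\mathsf b$. Regard the formal solution $\Phi$ of Abel's equation as a series in $w$. Its derivative satisfies $(\Phi'\circ f)f'=\Phi'$. So $\mathsf b\,\Phi'=1+O(1/w)$ is invariant under composition with $f$. As $f(w)^{-j}-w^{-j}=-2jw^{-j-2}+\cdots$, an invariant series is constant. Thus $\Phi'=1/\mathsf b$.

Since $Z=\sigma^{-2}$, Lemma~\ref{calculus} shows that $\Theta=\sum t_n\sigma^{2n}$ has type at most $\kappa_0$. In other words, $\mathcal B\Theta$ has radius of convergence at least $\kappa_0^{-2}$. By Lemma~\ref{radius}, $\kappa_0^{-2}\le2\pi$.
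\end{proof}

\section{Divergence and nonanalyticity of the center manifold}\label{sec5}

We now finish the proof of Theorem~\ref{main}. Throughout, $k$ is large enough for Lemma~\ref{firsteig} to apply. Then $\mu_k=2|\zeta_1|/(3L)\sim2/(3k)$, so that $1/(3\sqrt{\mu_k})\sim\sqrt{k/6}$.

\begin{proof}[Proof of Theorem~\ref{main}\,(ii)]
\emph{Step 1: the type of $Y$.} In view of \eqref{typeradius}, we have to prove that $r_k^2=|\zeta_1|$ for large $k$. Suppose that this fails for an infinite set of integers $k$, to which we restrict ourselves. By the proof of (i), $r_k^2$ is infinite or is the modulus of a zero of $d$. Hence $r_k^2>7\pi/2$.

Choose radii $r_*=r^{(0)}<r^{(1)}<\dots<r^{(l)}=\sqrt{3\pi}$, independent of $k$ and different from $\sqrt{2\pi}$, with $r^{(i)}\le\frac32r^{(i-1)}$. By \eqref{res} and \eqref{dlimit}, $\|R(-\eta^2)\|$ is bounded, uniformly for large $k$, on a fixed annulus around each circle $|\eta|=r^{(i)}$. By Cauchy's estimates, the Laurent coefficients on this annulus satisfy $\sum_j\|R_j\|(r^{(i)})^j\le C$.

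We apply Lemma~\ref{extend} with \eqref{choice} and $r'=r=r^{(i)}$, for $i=1,\dots,l$ in turn. This is allowed because $r^{(i)}<r_k$. Lemma~\ref{start} starts the induction, and it also shows that each $N_n$ is bounded independently of $k$. We obtain
\[
\sum_{n\ge1}N_n(3\pi)^{n/2}\le C,
\]
with $C$ independent of $k$. By \eqref{coeff} and \eqref{transport}, $b_n^\infty=m_n(1)$ is the limit of the mean value of $u_n$ over $(L-2\pi,L)$. Letting $k\to\infty$ for each fixed $n$, we get
\[
|F_n^\infty|+|b_n^\infty|\le C\,\Gamma(n/2)\,(3\pi)^{-n/2}.
\]
This contradicts Proposition~\ref{limdiv}.

\emph{Step 2: the type of $\mathcal F$.} Fix a large $k$, and suppose that $\kappa(F)<1/r_k$. Define
\[
\ell_1(\psi)=\frac2L\int_0^LKK'\psi\,dx,\qquad d_1(\zeta)=\ell_1(W(\zeta)K).
\]
Substituting $u=sK+v$ in the first equation of \eqref{rec}, we find
\[
\ell_1(v)=q,\qquad q:=\frac{F+Q(v^2)(0)}s .
\]
By Lemma~\ref{bilinear}, $|q_n|\le|F_{n+1}|+C\Gamma(n/2)H_n$.

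By Lemma~\ref{firsteig}, $d_1$ does not vanish at $\zeta_1$ or $\bar\zeta_1$. Choose a polynomial $D_1$ with $D_1d_1=1$ at these two points. Then $D_0:=(1-D_1d_1)/d$ is holomorphic for $|\zeta|<7\pi/2$. For $|\eta|<r_k$ we have $\widehat v=W\widehat h+a(\eta)WK$ with a scalar $a(\eta)$. Applying $\ell$ and $\ell_1$ gives $ad=-\ell(W\widehat h)$ and $ad_1=\widehat q-\ell_1(W\widehat h)$. Since $D_0d+D_1d_1=1$,
\[
\widehat v=W\widehat h+\Big(D_1\big(\widehat q-\ell_1(W\widehat h)\big)-D_0\,\ell(W\widehat h)\Big)WK .
\]
The operators acting here on $\widehat h$ and $\widehat q$ are holomorphic for $|\eta|^2<7\pi/2$.

Choose $r'<r_k<r$, with $r^2<3\pi$, $2r/3<r_k$ and $r\kappa(F)<1$. Comparing coefficients in the last identity gives \eqref{conv}, with $\rho_j=0$ for $j<0$ and $\sum\rho_jr^j<\infty$. Here $P_n$ collects $N_1$ and the contribution of $F/s$, so $\sum P_nr^n<\infty$. Lemma~\ref{extend} yields $\sum N_nr^n<\infty$, which is impossible since $r>r_k$. Hence $\kappa(F)=1/r_k$, and (ii) follows from \eqref{typeradius}.
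\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\,(iii)]
Suppose that $g$ defines a real analytic local center manifold. If $M=\R\varphi$, then $Y$ converges by Lemma~\ref{unique}, which contradicts (ii).

Otherwise, let $M'$ be the orthogonal complement of $\varphi$ in $M$. On $M'$, the operator $A$ is skew-symmetric and invertible. Its inverse has norm $1/\nu$, where $\nu$ is the least modulus of a nonzero imaginary eigenvalue. By Lemma~\ref{firsteig}, the two eigenvalues of modulus $\mu_k$ are not imaginary. So $\nu>\mu_k$.

The vector field $\mathcal X$ in \eqref{field} is analytic. Since $\int_0^L\varphi^2\varphi'\,dx=0$, there is $\xi_2\in M'$ such that $\mathcal X(p\varphi+p^2\xi_2)=O(p^3)$. By \eqref{invM} and Lemma~\ref{unique}, $\mathcal Y(p\varphi+p^2\xi_2)=p\varphi+p^2a_2+O(p^3)$. Also, \eqref{weak} gives $\int_0^L\varphi\varphi'a_2\,dx=c_3=-1/18$. At the point $\xi=p\varphi+p^2(\xi_2+z)$, with $z\in M'$, the components of $\mathcal X$ along $\varphi$ and $M'$ are therefore
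\[
p^3\big(-\tfrac1{18}+O(|p|+|z|)\big)\qquad\text{and}\qquad p^2\big(Az+O(|p|)\big),
\]
with remainders analytic in $(p,z)$. A formal curve $z(p)$ with $z(0)=0$ is thus invariant if and only if
\begin{equation}\label{fixed}
z=-\tfrac1{18}A^{-1}p^3\frac{dz}{dp}+\mathcal N(p,z),
\end{equation}
where $\mathcal N$ is an analytic germ with $\mathcal N(p,z)=O(|p|+|z|^2)$.

Let $\kappa>1/(3\sqrt\nu)$, and use the norm \eqref{normJ}. Since $\omega_{n+2}\ge\kappa^2n\,\omega_n/2$, the operator $p^3\,d/dp$ has norm at most $2/\kappa^2$. So the linear term on the right of \eqref{fixed} has norm at most $1/(9\nu\kappa^2)<1$, for every $J$. On the ball $|z|_J\le\varepsilon$ of series without constant term, $\mathcal N$ is bounded by $C(|p|_J+\varepsilon^2)$ and has Lipschitz constant at most $C(|p|_J+\varepsilon)$, with $C$ independent of $J$ and $\varepsilon$. We choose $\varepsilon$ small and then $J$ large. The contraction principle gives a formal solution of \eqref{fixed} of type at most $\kappa$.

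By \eqref{invM}, the series $\mathcal Y\big(p\varphi+p^2(\xi_2+z(p))\big)$, together with the component of $\mathcal X$ along $\varphi$, solves \eqref{weak}. By Lemma~\ref{unique}, this series is $Y$. By Lemma~\ref{calculus}\,(b), its type is at most $\kappa$. Therefore
\[
\kappa(Y)\le\frac1{3\sqrt\nu}<\frac1{3\sqrt{\mu_k}},
\]
which contradicts (ii). The proof of Theorem~\ref{main} is complete.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Baker} I. N. Baker, Permutable power series and regular iteration, \emph{J. Austral. Math. Soc.} 2 (1962), 265--294.

\bibitem{BSZ} J. L. Bona, S. M. Sun and B.-Y. Zhang, A nonhomogeneous boundary-value problem for the Korteweg-de Vries equation posed on a finite domain, \emph{Comm. Partial Differential Equations} 28 (2003), 1391--1436.

\bibitem{Bou} J. Boussinesq, Essai sur la th\'eorie des eaux courantes, \emph{M\'emoires pr\'esent\'es par divers savants \`a l'Acad\'emie des Sciences} 23 (1877), 1--680.

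\bibitem{Carr} J. Carr, \emph{Applications of Centre Manifold Theory}, Springer, 1981.

\bibitem{CCS} J. Chu, J.-M. Coron and P. Shang, Asymptotic stability of a nonlinear Korteweg-de Vries equation with critical lengths, \emph{J. Differential Equations} 259 (2015), 4045--4085. Version for $L=2\pi$: arXiv:1306.3637.

\bibitem{CCST} J. Chu, J.-M. Coron, P. Shang and S.-X. Tang, Gevrey class regularity of a semigroup associated with a nonlinear Korteweg-de Vries equation, \emph{Chin. Ann. Math. Ser. B} 39 (2018), 201--212.

\bibitem{CC} J.-M. Coron and E. Cr\'epeau, Exact boundary controllability of a nonlinear KdV equation with critical lengths, \emph{J. Eur. Math. Soc.} 6 (2004), 367--398.

\bibitem{DS} A. Dudko and D. Sauzin, The resurgent character of the Fatou coordinates of a simple parabolic germ, \emph{C. R. Math. Acad. Sci. Paris} 352 (2014), 255--261.

\bibitem{Eca} J. \'Ecalle, \emph{Les fonctions r\'esurgentes, Tome II}, Publications Math\'ematiques d'Orsay, 1981.

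\bibitem{Hur} A. Hurwitz, \"Uber die Fourierschen Konstanten integrierbarer Funktionen, \emph{Math. Ann.} 57 (1903), 425--446.

\bibitem{KdV} D. J. Korteweg and G. de Vries, On the change of form of long waves advancing in a rectangular canal, and on a new type of long stationary waves, \emph{Philos. Mag.} 39 (1895), 422--443.

\bibitem{MR} J. Martinet and J.-P. Ramis, Probl\`emes de modules pour des \'equations diff\'erentielles non lin\'eaires du premier ordre, \emph{Publ. Math. IH\'ES} 55 (1982), 63--164.

\bibitem{MS} C. Mitschi and D. Sauzin, \emph{Divergent Series, Summability and Resurgence I}, Lecture Notes in Math. 2153, Springer, 2016.

\bibitem{Ngu} H.-M. Nguyen, Decay for the nonlinear KdV equations at critical lengths, \emph{J. Differential Equations} 295 (2021), 249--291.

\bibitem{NX} J. Niu and S. Xiang, Stability of a Korteweg-de Vries equation close to critical lengths, arXiv:2603.27605 (2026).

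\bibitem{Obs} \emph{Obstructions to local null controllability of the KdV equation at all critical lengths}, preprint, arXiv:2612.11055 (2026).

\bibitem{PVZ} G. Perla Menzala, C. F. Vasconcellos and E. Zuazua, Stabilization of the Korteweg-de Vries equation with localized damping, \emph{Quart. Appl. Math.} 60 (2002), 111--129.

\bibitem{Ros} L. Rosier, Exact boundary controllability for the Korteweg-de Vries equation on a bounded domain, \emph{ESAIM Control Optim. Calc. Var.} 2 (1997), 33--55.

\bibitem{SMR} A. N. Sharkovsky, Yu. L. Maistrenko and E. Yu. Romanenko, \emph{Difference Equations and Their Applications}, Kluwer, 1993.

\bibitem{Sij} J. Sijbrand, Properties of center manifolds, \emph{Trans. Amer. Math. Soc.} 289 (1985), 431--469.

\bibitem{Sze} G. Szekeres, Fractional iteration of entire and rational functions, \emph{J. Austral. Math. Soc.} 4 (1964), 129--142.

\bibitem{TCSC} S. Tang, J. Chu, P. Shang and J.-M. Coron, Asymptotic stability of a Korteweg-de Vries equation with a two-dimensional center manifold, \emph{Adv. Nonlinear Anal.} 7 (2018), 497--515.

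\bibitem{Vor} S. M. Voronin, Analytic classification of germs of conformal mappings $(\C,0)\to(\C,0)$ with identity linear part, \emph{Funct. Anal. Appl.} 15 (1981), 1--13.

\end{thebibliography}
\end{document}
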